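# Levers in the Fee Market: Steady-State Limits of Shill-Proof Per-Object Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

To resist fake ("shill") transactions, the object-weighted transaction fee mechanism (OW-TFM) of Wadhwa, Yaish, Zhang and Nayak prices each object from its usage in earlier blocks. We show that this protection fails once honest demand responds to prices: for any user, however small, there is a market in which it profits by shilling an object it does not need.

We then determine how far the design can be repaired. We consider all rules under which the steady-state usage of each object follows a common, continuous, nondecreasing function of its price, staying between the target and twice the target over a price range $[1,H]$. Demand and shills are stationary, and shills pay a fraction $\alpha$ of posted prices.

Among users smaller than the target, the largest that can be deterred has relative size exactly $\alpha/\ln\frac{H+1}{2}$ if transactions access at most two objects. With unrestricted access lists it is exactly $\alpha/(\sqrt H-1)$, and three objects per transaction already force this bound up to a factor $5/3$. For schedulers, we find the exact fee share that can be retained with one or two objects per transaction. With three, no such rule is shill proof unless all object fees are burned.

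## 1 Introduction

A parallel blockchain should charge more for contended objects, but fees that depend on contention invite fake contention. Wadhwa et al. [12] exhibit such attacks on mechanisms that price a transaction against the rest of its block. Their remedy, OW-TFM, posts a price for every object and updates it between blocks in the style of EIP-1559.

Their analysis has two parts. Users are argued to gain nothing, because a shill cannot reduce any object's recorded usage. Schedulers are shown to gain nothing in the next block if $\theta\le\alpha/\eta$ [12, Lemma 4]. Here $\eta$ is the update speed and $\theta=\pi\gamma/(1-\gamma)$, where $\gamma$ is the scheduler's share of fees and $\pi$ is the priority multiplier.

Both arguments hold the honest transactions fixed. Yet a price update controls congestion only because honest users react to it. We therefore ask: *how shill proof can per-object prices be once this reaction is included?*

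**Shills Cross Objects.** Suppose Alice trades on an expensive pool, and her competitors use that pool together with a cheap vault. Alice shills the vault. Its price rises, some competitors leave, and the pool's price falls. In our running example, this cuts her total bill by 72%, although her shills pay in full.

**Damped Prices.** OW-TFM keeps moving a price for as long as usage misses the target, so a tiny persistent shill can have a large effect. The natural repair is to let the target grow with the price. We call the resulting function a *supply curve*. The designer has limited spare capacity to spread over the price range, and must decide where to put it.

**Levers.** If transactions access two objects, they can pass a price change from one object to another. With three objects they can double it. A chain of $O(\log H)$ objects then turns a small change in a low price into a large change in a high price. No supply curve has enough spare capacity to resist at both ends of such a *lever*.

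| Objects per transaction | Largest user size $u$ deterred | Largest safe $\theta$ |
|---|---|---|
| 1 | no limit | $\alpha/\log_2H$ |
| 2 | $\alpha/\ln\frac{H+1}{2}$ | $\alpha/(2H-2)$ |
| any fixed $d\ge3$ | between $1$ and $\frac53$ times $\alpha/(\sqrt H-1)$ | $0$ |
| unrestricted | $\alpha/(\sqrt H-1)$ | $0$ |

*Table 1: Steady-state thresholds, each optimized over all supply curves. User sizes are fractions $u<1$ of the target.*

**Contributions.**

1. We show that OW-TFM admits profitable shills along its actual price trajectory, for every user size $u\in(0,1)$ and every $\theta>0$ (Proposition 1).
2. We prove the user bounds of Table 1 and give explicit curves that attain the guarantees (Theorems 1 and 2).
3. We show that the exponent $1/2$ persists along actual trajectories, for every $\eta\le1/2$, in markets whose steady-state price elasticities are at most one (Theorem 3).
4. We prove the scheduler bounds of Table 1 (Theorem 4).

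**Outline.** Section 2 covers related work and Section 3 gives the model. Section 4 attacks OW-TFM, and Section 5 develops levers. Sections 6 and 7 treat users and schedulers. Section 8 discusses limitations.

## 2 Related Work

**Fees for Parallel Execution.** Acilan et al. [1] proposed charging for the weighted area that a transaction occupies. OW-TFM [12] adds a dynamic choice of weights and a charge for declared but unused objects. We take the fee rule and both kinds of shill attack from [12]. Ndiaye [9] studies the pricing of parallel queues, and Kiayias et al. [8] compare one-dimensional and multidimensional prices.

**Manipulating Fee Mechanisms.** Fake transactions are a standard deviation in single-block models [4, 10]. Azouvi et al. [2] study multi-block attacks that lower the single EIP-1559 base fee by under-filling blocks. Our attackers only add transactions.

**Prices for Complementary Resources.** A price-dependent target appears in the dual algorithm of Kelly, Maulloo and Tan [7], and corresponds to the network loss function of Diamandis et al. [5]. Complementarity is known to enable manipulation in electricity networks [3] and combinatorial auctions [13], and to cause counterintuitive effects in congestion control [11]. Doubling a variable by three-term equations is a folklore source of ill-conditioned linear programs; see [6] for the related theory of circuit imbalances.

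Our contribution is the optimization of shill resistance over all supply curves. We know of no earlier bounds for this problem.

## 3 Model

**Objects and Fees.** There are finitely many objects. For a vector $w$ and a set of objects $S$, write $w(S)=\sum_{o\in S}w_o$. Each object has a posted price $p_o\in[1,H]$, where $H>1$.

As in OW-TFM, a transaction with priority $\pi\ge1$ that uses $S$ pays $\pi\,p(S)$ per unit of compute. Objects that are declared but unused count toward usage, and are charged at a fraction $\alpha\in(0,1]$ of their price. If only realized usage is counted, shills must use their objects, which is the case $\alpha=1$.

**Markets.** A *market* is a family of nonempty object sets, called *types*. Each type $S$ has a continuous, nonincreasing demand function $D_S\ge0$. In every block, honest transactions of type $S$ consume $D_S(p(S))$ units of compute. They are all included, use all their objects, and have a common priority $\pi$. The honest usage of $o$ is
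$$h_o(p)=\sum_{S\ni o}D_S(p(S)).$$
The *width* of a market is the size of its largest type.

**Price Updates.** We normalize each object's target usage to $1$. As in EIP-1559, we regard $2$ as the highest acceptable usage.

**Definition 1 (Supply Curve).** A supply curve is a continuous nondecreasing function $\sigma:[1,H]\to[1,2]$. If $o$ has total usage $U_{o,b}$ in block $b$, its next price is
$$p_{o,b+1}=p_{o,b}\exp\big(\eta\,(U_{o,b}-\sigma(p_{o,b}))\big),\tag{1}$$
clipped to $[1,H]$.

Away from the endpoints, OW-TFM is the case $\sigma\equiv1$. None of our attacks reaches an endpoint.

**Definition 2 (Steady State).** A steady state is a fixed point of the update. Equivalently, $U_o\le\sigma(p_o)$ whenever $p_o<H$, and $U_o\ge\sigma(p_o)$ whenever $p_o>1$.

Steady states exist by Brouwer's theorem. The results in Table 1 depend only on Definition 2, so they cover any update rule with the same fixed points.

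Let $\mathcal D\subseteq(1,H)$ be the set of points where $\sigma$ is differentiable. Lebesgue's theorem on monotone functions shows that $\mathcal D$ has full measure and that
$$\int_1^H\sigma'\le1,\qquad\int_1^H\frac{\sigma'}{\sigma}\le\ln2.\tag{2}$$

### 3.1 Adversarial Model

The adversary adds shill usage $s_o\ge0$ to each object in every block, at priority $1$. Throughout, $p$ is a steady state without shills, $p'$ is a steady state with them, and $\Delta$ denotes the change between the two. The shills pay $\alpha C$ per block, where
$$C=s\cdot p'.$$

**User Actions.** A user's real transactions have priority $1$ and a fixed usage vector $\nu\ge0$. Its *size* is $\sum_o\nu_o$. Total usage is $U=h+\nu+s$.

**Definition 3 (Steady-State User Shill Proofness).** A curve *deters users of size $u$ at width $d$* if
$$-\nu\cdot\Delta p\le\alpha C$$
for all markets of width at most $d$, all $\nu$ of size at most $u$, all $s$, and all steady states $p,p'$.

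**Scheduler Actions.** Here $\nu=0$. The scheduler keeps a fraction $\gamma<1$ of every fee. With $R=p\cdot h(p)$, it earns $\gamma\pi R$ from honest users and loses $(1-\gamma)\alpha C$ on its shills. Recall that $\theta=\pi\gamma/(1-\gamma)$.

**Definition 4 (Steady-State Scheduler Shill Proofness).** A curve *deters $\theta$-schedulers at width $d$* if
$$\theta\,\Delta R\le\alpha C$$
for all markets of width at most $d$, all $s$, and all steady states $p,p'$.

The following comparison underlies our positive results.

**Lemma 1 (Comparing Steady States).**

1. If $\Delta p_o\ne0$, then $\operatorname{sign}(\Delta p_o)\,\Delta U_o\ge|\sigma(p'_o)-\sigma(p_o)|$.
2. If a vector $w$ satisfies $w(S)\,\Delta p(S)\ge0$ for every type $S$, then $w\cdot\Delta U\le w\cdot s$.

*Proof.* If $p_o<p'_o$, then $p_o<H$ and $p'_o>1$. Hence $U_o\le\sigma(p_o)$ and $U'_o\ge\sigma(p'_o)$. The other case is symmetric.

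For the second claim, write
$$w\cdot\Delta U=w\cdot s+\sum_Sw(S)\,\Delta D_S.\tag{3}$$
Each $\Delta D_S$ is zero or has the sign opposite to $\Delta p(S)$, so no summand is positive. ∎

## 4 Shill Attacks on OW-TFM

### 4.1 An Attack with Two Objects

**Example 1 (Running Example: Alice's Pool).** Take $\sigma\equiv1$, $\eta=1/8$, $\alpha=1$ and $H>10$. Alice uses $0.1$ units of a pool $a$ in each block. There is also a vault $v$, and honest demand is
$$D_{\{a,v\}}(q)=\frac{10.8}{q},\qquad D_{\{v\}}(q)=0.09+\frac{0.02}{q}.$$

**Baseline.** At $(p_a,p_v)=(10,2)$, both objects are on target. Alice pays $1$ per block.

**User Shill Attack.** Alice adds $0.008$ units of usage to $v$. Both objects are now on target only at $(2,10)$, where she pays $0.1\cdot2+0.008\cdot10=0.28$.

The prices do converge to this point. On $[2,10]^2$, each updated price is decreasing in the other price. It is increasing in its own price, because the derivative in logarithmic coordinates is at least $1-1.36\eta>0$. The update therefore preserves the order "$p_a$ lower and $p_v$ higher". It moves the least point $(10,2)$ forward and fixes the greatest point $(2,10)$. The trajectory is thus monotone and converges to the only fixed point in the square.

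### 4.2 The Response to a Small Shill

Fix prices $p$ with every $p_o\in\mathcal D$. A *linear market centered at $p$* has every singleton among its types, and has demands
$$D_S(q)=\max\{0,\ \lambda_S-K_S(q-p(S))\}.$$
The volumes $\lambda_S$ and slopes $K_S$ are positive, and $\nu_o+\sum_{S\ni o}\lambda_S=\sigma(p_o)$ for each $o$. Thus $p$ is a steady state. Define the positive definite matrix
$$M=\operatorname{diag}(\sigma'(p_o))+\sum_SK_S\mathbf 1_S\mathbf 1_S^{\top}.$$

**Lemma 2 (Linear Response).** In such a market, $p$ is the only steady state without shills. Under the shill $\varepsilon s$, as $\varepsilon\to0$:

1. Every steady state equals $p+\varepsilon M^{-1}s+o(\varepsilon)$.
2. If $\eta\max_o(Mp)_o<2$, the trajectory of (1) started at $p$ is within $o(\varepsilon)$ of $p+\varepsilon M^{-1}s$ in all sufficiently late blocks.

*Proof.* Apply (3) with $w=\Delta p$. Its left side is nonnegative by Lemma 1. Keeping only the singleton types gives
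$$\sum_o|\Delta p_o|\min\{K_{\{o\}}|\Delta p_o|,\ \lambda_{\{o\}}\}\le\varepsilon\,s\cdot\Delta p.$$
Since $|\Delta p_o|\le H$, the left side is at least a positive constant times $\|\Delta p\|^2$. So $\Delta p=O(\varepsilon)$, and $\Delta p=0$ if $\varepsilon=0$. For small $\varepsilon$, the new prices are interior and all demands are positive. The steady-state equations then read $M\Delta p=\varepsilon s+o(\varepsilon)$.

For the second claim, put $\Pi=\operatorname{diag}(p)$. The update maps a small price deviation $\xi$ to
$$\xi-\eta\Pi(M\xi-\varepsilon s)+o(\|\xi\|+\varepsilon).$$
The positive definite matrix $\Pi^{1/2}M\Pi^{1/2}$ is similar to the nonnegative matrix $M\Pi$, whose row sums are $(Mp)_o$. Its eigenvalues therefore lie in $(0,2/\eta)$. Hence $I-\eta\Pi M$ contracts the norm $\|\Pi^{-1/2}\,\cdot\,\|_2$ by some factor $\beta<1$.

Let $e_b$ be the distance in this norm between the prices in block $b$ and $p+\varepsilon M^{-1}s$. Fix $0<\omega<1-\beta$. Whenever $e_b+\varepsilon$ is small enough,
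$$e_{b+1}\le\beta e_b+\omega(e_b+\varepsilon).$$
Since $e_0=O(\varepsilon)$, induction gives $e_b=O(\varepsilon)$ uniformly in $b$, and $\limsup_be_b\le\omega\varepsilon/(1-\beta-\omega)$. As $\omega$ is arbitrary, the claim follows. ∎

**Proposition 1 (OW-TFM Is Manipulable).** Let $\sigma\equiv1$ and $\eta>0$. For each $u\in(0,1)$, there is a two-object market in which a user of size $u$ gains from a constant shill in every sufficiently late block. For each $\theta>0$, there is a one-object market in which the scheduler does.

*Proof.* Use linear markets in which every slope is a small $\zeta>0$, so that both parts of Lemma 2 apply.

For the user, take the types $\{a\},\{v\},\{a,v\}$ and $\nu_a=u$. A shill $\varepsilon$ on $v$ lowers $p_a$ by $\varepsilon/(3\zeta)$ to first order. The user's gain is $\varepsilon(u/(3\zeta)-\alpha p_v)+o(\varepsilon)$.

For the scheduler, a shill $\varepsilon$ raises the single price $p$ by $\varepsilon/\zeta$ and displaces $\varepsilon$ units of honest usage, to first order. Thus $\theta\Delta R-\alpha C=\varepsilon(\theta/\zeta-(\alpha+\theta)p)+o(\varepsilon)$.

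Both quantities are positive for small $\zeta$ and then small $\varepsilon$. ∎

## 5 Levers

We now construct attacks against arbitrary curves. A type with very steep demand keeps the total price of its objects almost constant. Several such types can force all prices to move in fixed proportions.

**Definition 5 (Lever).** A lever consists of a set of objects, a *source* $o_0$ among them, and a family of object sets of size at least two, called *links*. We require that the equations $\delta_{o_0}=1$ and $\delta(S)=0$, for all links $S$, have a unique solution $\delta$.

The homogeneous link equations are then solved exactly by the multiples of $\delta$.

**Lemma 3 (Lever Inequalities).** Take a lever whose links have size at most $d$. Choose any prices $p_o\in\mathcal D$, and let
$$E=\sum_o\sigma'(p_o)\,\delta_o^2.$$

1. If $\sigma$ deters users of size $u\in(0,1)$ at width $d$, then for every object $a$,
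$$-u\,\delta_a\le\alpha\,p_{o_0}E.\tag{4}$$
2. If $\sigma$ deters $\theta$-schedulers at width $d$, then
$$\theta\sum_o\big(\sigma(p_o)+p_o\sigma'(p_o)\big)\delta_o\le(\alpha+\theta)\,p_{o_0}E.\tag{5}$$

*Proof.* In the first case, place all of the user's usage on $a$. Build a linear market centered at $p$ whose types are the links, with slope $K$, and the singletons, with slope $\zeta$. Since $u<1\le\sigma$, small link volumes leave a positive volume for each singleton.

Shill the source, and let $\xi=M^{-1}\mathbf 1_{\{o_0\}}$. At an interior steady state, $R$ equals $\sum_op_o\sigma(p_o)$ minus the posted price of the shill usage. Letting $\varepsilon\to0$ in Lemma 2, the two deterrence conditions give, respectively,
$$-u\,\xi_a\le\alpha p_{o_0},\qquad\theta\sum_o\big(\sigma(p_o)+p_o\sigma'(p_o)\big)\xi_o\le(\alpha+\theta)p_{o_0}.$$

Now let $K\to\infty$. From $\xi^\top M\xi=\xi_{o_0}\le\|\xi\|_2$ we obtain
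$$\|\xi\|_2\le1/\zeta,\qquad K\sum_{\text{links }S}\xi(S)^2\le1/\zeta.$$
Every limit point of $\xi$ is therefore a multiple of $\delta$. The identity
$$1=\delta^\top M\xi=\sum_o(\sigma'(p_o)+\zeta)\,\delta_o\xi_o$$
determines the multiple, so $\xi\to\delta/(E+\zeta\|\delta\|_2^2)$. Substitute this limit, clear the denominator, and let $\zeta\to0$. ∎

Links of size three can produce large ratios with few objects.

**Definition 6 (Ladder).** Let $r=2^L$ with $L\ge0$ even. The ladder of ratio $r$ has *inner* objects $x_j,y_j$ at each level $0\le j<L$, and a single inner object $x_L$ at level $L$. Its links are as follows.

- Each object at level $j\ge1$ forms a link with the two objects at level $j-1$.
- There are one or more *short terminals*. Each forms a two-object link with every object at level $0$.
- There may be a *long terminal*, which forms a two-object link with $x_L$.

Up to scaling, the link equations have one solution. It equals $1$ on short terminals, $-(-2)^j$ at level $j$, and $r$ on the long terminal. With this scaling,
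$$\delta_{x_L}=-r,\qquad\sum_{\text{inner}}\delta_o^2=r^2+\tfrac23(r^2-1)\le\tfrac53r^2,\qquad\sum_{\text{inner}}\delta_o=-\tfrac{r+2}{3}\ge-r.\tag{6}$$

## 6 User Shill Proofness

### 6.1 At Most Two Objects per Transaction

At width one, a shill cannot lower any price if $\sigma$ is strictly increasing. Indeed, $\Delta p_o<0$ would give $\Delta U_o<0$ by Lemma 1, while $\Delta U_o=\Delta h_o+s_o\ge0$. Such a curve deters users of every size. At width two, there is a limit.

**Theorem 1 (Width Two).** Let $u\in(0,1)$ and $\bar H=(H+1)/2$. Some supply curve deters users of size $u$ at width two if and only if $u\le\alpha/\ln\bar H$.

*Proof.* **Necessity.** Use the lever with the single link $\{o_0,a\}$. By (4), $u\le\alpha p\,(\sigma'(p)+\sigma'(q))$ for all $p,q\in\mathcal D$. With $B=\inf_{\mathcal D}\sigma'$, this gives $\sigma'(p)\ge u/(\alpha p)-B$. The intervals $[1,\bar H]$ and $[\bar H,H]$ have equal length, so (2) yields
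$$1\ge\int_1^{\bar H}\Big(\frac{u}{\alpha p}-B\Big)dp+\int_{\bar H}^HB\,dp=\frac u\alpha\ln\bar H.$$

**Sufficiency.** Put $c=1/\ln\bar H$ and $B=c/(2\bar H)$. Define
$$\sigma(1)=1,\qquad\sigma'(p)=\max\{c/p-B,\ B\}.$$
The two branches meet at $\bar H$, so the same computation gives $\sigma(H)=2$.

Suppose some price falls, and let $\tau>0$ be the largest fall. Set $w_o=1$ on $W=\{o:\Delta p_o\ge\tau\}$, set $w_o=-1$ where $\Delta p_o=-\tau$, and set $w_o=0$ elsewhere. For $|S|\le2$, a nonzero $w(S)$ has the same sign as $\Delta p(S)$. Both parts of Lemma 1 then give
$$s(W)\ge w\cdot s\ge w\cdot\Delta U\ge B\tau+\sum_{o\in W}\Delta U_o,$$
and each term of the last sum is nonnegative. In particular, $W$ is nonempty.

Let $o\in W$ have the smallest new price. On $[p'_o-\tau,p'_o]$ we have $\sigma'\ge c/p'_o-B$, so $\Delta U_o\ge\tau(c/p'_o-B)$. Therefore
$$C\ge p'_o\,s(W)\ge p'_o(B\tau+\Delta U_o)\ge c\tau.$$
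The user saves at most $u\tau\le\alpha c\tau\le\alpha C$. ∎

### 6.2 Three or More Objects per Transaction

A third object changes the dependence on $H$ from logarithmic to polynomial.

**Theorem 2 (Square-Root Law).** Let $u\in(0,1)$ and $u^\star=\alpha/(\sqrt H-1)$.

1. There is a supply curve that deters users of size $u^\star$ at every width.
2. If $u>u^\star$, no curve deters users of size $u$ at every width.
3. If $u>\frac53u^\star$, no curve deters users of size $u$ at width three, even in markets with at most $2\log_2H+4$ objects.

*Proof.* **Part 1.** Put $A=\sqrt H/(2(\sqrt H-1))$ and $B=A/H$. Define
$$\sigma(1)=1,\qquad\sigma'(p)=\max\{A/p^2,\ B\}.$$
The branches meet at $\sqrt H$ and each contributes $1/2$, so $\sigma(H)=2$.

Lemma 1 with $w=\Delta p$ gives
$$B\sum_{\Delta p_o<0}(\Delta p_o)^2\le\sum_{\Delta p_o>0}(s_o-\Delta U_o)\,\Delta p_o.$$
If $\Delta p_o>0$, then $\Delta U_o\ge A\,\Delta p_o/(p'_o)^2$. Maximizing a quadratic in $\Delta p_o$ bounds the corresponding summand by $(s_op'_o)^2/(4A)$. The right side is thus at most $C^2/(4A)$.

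It follows that no price falls by more than $C/(2\sqrt{AB})=(\sqrt H-1)\,C$. A user of size $u^\star$ saves at most $\alpha C$.

**Two weak points of any curve.** For an arbitrary $\sigma$, now let $A=\inf_{\mathcal D}p^2\sigma'(p)$ and $B=\inf_{\mathcal D}\sigma'(p)$. By (2),
$$1\ge\int_1^{\sqrt H}\frac A{p^2}\,dp+\int_{\sqrt H}^HB\,dp=(\sqrt H-1)\Big(\frac A{\sqrt H}+B\sqrt H\Big)\ge2(\sqrt H-1)\sqrt{AB}.$$
So for every $\omega>0$ there are $p,q\in\mathcal D$, with slopes $P=\sigma'(p)$ and $Q=\sigma'(q)$, such that
$$2\alpha p\sqrt{PQ}\le(1+\omega)u^\star.\tag{7}$$
We may assume $Q\le P$ and $p^2P\le q^2Q$. Otherwise, replace one point by the other, which only decreases the left side of (7).

Suppose $\sigma$ deters users of size $u$. If $Q=0$, then $P=0$, and the single-link lever violates (4). Hence $Q>0$ and $1\le P/Q\le H^2$. In the levers below, the source has price $p$ and every other object has price $q$.

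**Part 2.** Fix a positive rational $\rho=k/N$. Take a source $o_0$, an object $a$, and sets $X,Y$ of $N$ and $k$ further objects. The links are $X\cup\{o_0\}$, $Y\cup\{a\}$, and all pairs with one member in $X$ and one in $Y$. Then $\delta=-1/N$ on $X$, $\delta=1/N$ on $Y$, and $\delta_a=-\rho$. By (4),
$$u\rho\le\alpha p\Big(P+Q\rho^2+Q\,\frac{1+\rho}N\Big).$$
Let $N\to\infty$ with $\rho$ fixed, and then let $\rho\to\sqrt{P/Q}$. This gives $u\le2\alpha p\sqrt{PQ}\le(1+\omega)u^\star$ for every $\omega>0$.

**Part 3.** Use a ladder whose only terminal is short and serves as the source. Let $r_0=\sqrt{3P/(5Q)}$, which lies in $[1/2,H]$. Choose the ratio $r\ge1$ to be a power of four with $r/r_0\in[1/2,2]$. By (4) with $a=x_L$, together with (6) and (7),
$$u\le\alpha p\Big(\frac Pr+\frac53Qr\Big)=\alpha p\sqrt{\tfrac53PQ}\,\Big(\frac{r_0}r+\frac r{r_0}\Big)\le\frac54\sqrt{\frac53}\,(1+\omega)\,u^\star.$$
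For small $\omega$, this is less than $\frac53u^\star$. The ladder has $2\log_2r+2\le2\log_2H+4$ objects. ∎

Read in the other direction, deterring users of size $u<\alpha$ permits a price range of $2e^{\alpha/u}-1$ at width two, but only $\Theta((\alpha/u)^2)$ at width three.

### 6.3 Moderate Demand and a Fixed Update Speed

Lemma 3 uses steep demand, so Lemma 2 controls its trajectories only when $\eta$ is small. The exponent $1/2$ does not depend on this feature. The *elasticity* of a type at total price $q$ is $q|D'_S(q)|/D_S(q)$.

**Theorem 3 (Attack with Bounded Elasticity).** Let $\sigma$ be any supply curve, let $H\ge16$ and $0<\eta\le1/2$, and suppose
$$\frac{16\,\alpha\,e^{6\sqrt{\ln H}}}{\sqrt H}\le u\le\frac12.$$
There is a market of width three with $O(\log H)$ objects and a user of size $u$, such that all elasticities are at most one at the unique steady state. Starting there, a constant shill lowers the user's total bill by a fixed positive amount in every sufficiently late block.

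*Proof.* **The market.** Let $L$ be the largest odd integer with $4^{L+1}\le H$. For $0\le j\le L$, choose $p_j\in\mathcal D\cap(4^j,4^{j+1})$ with
$$\sigma'(p_j)\le\frac{\sigma(4^{j+1})-\sigma(4^j)}{3\cdot4^j}.$$
Level $j$ has two objects, both priced at $p_j$. The user occupies one object at level $L$.

For $j\ge1$, each object at level $j$ forms a link with the two objects at level $j-1$. This link has volume $1/4$ and slope $K_j=4^{-j}/24$. The singletons at level $j$ have slope $\zeta_j=4^{-j}/(16(L+1))$ and take the remaining volume.

Each object lies in at most three links, and the user's object lies in one. Every singleton therefore has volume at least $1/4$. A link ending at level $j$ has total price below $6\cdot4^j$. These bounds show that all elasticities are at most one.

Put $c_j=\sigma'(p_j)+\zeta_j$. Then $\sum_j4^jc_j\le\frac13+\frac1{16}<\frac12$. Hence $(Mp)_o<2+\frac34$ for every $o$, and both parts of Lemma 2 apply.

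**The shill.** Set $z_L=1$ and $f_{L+1}=0$. For $j=L,\dots,0$, define
$$f_j=c_jz_j+2f_{j+1},\qquad z_{j-1}=\tfrac12(z_j+f_j/K_j)\quad\text{(for }j\ge1).$$
Let $\xi$ equal $(-1)^jz_j$ at level $j$. A link $S$ ending at level $j$ has $K_j\xi(S)=(-1)^{j-1}f_j$. At level $j\ge1$, the vector $M\xi$ therefore equals $(-1)^j(c_jz_j-f_j+2f_{j+1})=0$. At level $0$, it equals $f_0>0$.

So $s=M\xi$ is a valid shill. Since $\xi=-1$ at level $L$, the shill $\varepsilon s$ changes the user's bill in late blocks by
$$\varepsilon(2\alpha p_0f_0-u)+o(\varepsilon).\tag{8}$$

**Its cost.** Rescale by $Z_j=2^{L-j}z_j$ and $F_j=2^{L+j}f_j$. The recursion becomes
$$F_j=F_{j+1}+4^jc_jZ_j,\qquad Z_{j-1}=Z_j+24F_j.$$
Track $F+\mu Z$, where $\mu=(48L)^{-1/2}$. It starts at $\mu$. An update of $F$ multiplies it by at most $1+4^jc_j/\mu$, and an update of $Z$ by at most $1+24\mu$. Thus
$$F_0\le\mu\exp\Big(\frac1{2\mu}+24\mu L\Big)=\mu\,e^{\sqrt{48L}}.$$
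We have $p_0<4$, $8\mu<2$, $2^{-L}<8/\sqrt H$ and $48L<36\ln H$. Hence $2p_0f_0<16e^{6\sqrt{\ln H}}/\sqrt H$, and (8) is negative for small $\varepsilon$. ∎

Theorem 3 concerns the exponent only. Its constants are too large for practical values of $H$.

## 7 Scheduler Shill Proofness

A user benefits only on the objects it uses. A scheduler collects fees on all objects, so it can profit by spreading a small price increase widely.

**Theorem 4 (Scheduler Thresholds).** Let $\theta>0$.

1. Some curve deters $\theta$-schedulers at width one if and only if $\theta\le\alpha/\log_2H$.
2. Some curve deters $\theta$-schedulers at width two if and only if $\theta\le\alpha/(2H-2)$.
3. No curve deters $\theta$-schedulers at width three.

*Proof.* **Width one.** For a single object and no links, (5) reads $\theta\sigma(p)\le\alpha p\sigma'(p)$. Integrating $\sigma'/\sigma$ and using (2) gives $(\theta/\alpha)\ln H\le\ln2$.

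Conversely, take $\sigma(p)=p^k$ with $k=1/\log_2H$. No price falls, as shown in Section 6.1. An object with an unchanged price yields unchanged revenue. If $p_o$ rises, honest usage does not, so $R$ gains at most $\sigma(p_o)\Delta p_o$ from $o$, and $s_o\ge\Delta U_o$. Using $t^k-1\ge k(1-1/t)$ for $t\ge1$,
$$p'_os_o\ge p'_o\big(\sigma(p'_o)-\sigma(p_o)\big)\ge k\,\sigma(p_o)\Delta p_o.$$
Summing gives $\Delta R\le C\log_2H$.

**Width two, necessity.** Link one intermediary to the source, and separately to each of $k$ further objects. Then $\delta=-1$ on the intermediary and $\delta=1$ elsewhere. Price the source and the intermediary at $p\in\mathcal D$, and the rest at $q\in\mathcal D$. With $\kappa=1+\alpha/\theta$, inequality (5) becomes
$$k\big(\sigma(q)+q\sigma'(q)\big)\le\kappa p\big(2\sigma'(p)+k\sigma'(q)\big).$$
Let $k\to\infty$ and then $p\to1$. We obtain $\sigma(q)\le(\kappa-q)\sigma'(q)$ for all $q\in\mathcal D$. This forces $\kappa\ge H$, and by (2),
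$$\int_1^H\frac{dq}{\kappa-q}\le\ln2.$$
Hence $\kappa-1\le2(\kappa-H)$, which is $\theta\le\alpha/(2H-2)$.

**Width two, sufficiency.** Now put $\kappa=2H-1$ and
$$\sigma(p)=\frac{\kappa-1}{\kappa-p},$$
so that $\sigma(1)=1$ and $\sigma(H)=2$. In a steady state, $p_oU_o$ is a function of $U_o$ alone. It equals $U_o$ on $[0,1]$, equals $\kappa U_o-(\kappa-1)$ on $[1,2]$, and equals $HU_o$ on $[2,\infty)$. This function is $\kappa$-Lipschitz.

Let $w_o=\operatorname{sign}(\Delta p_o)$ if $\Delta p_o\ne0$, and $w_o=\operatorname{sign}(\Delta U_o)$ otherwise. If $|S|\le2$ and $\Delta p(S)>0$, some member of $S$ has weight $1$, so $w(S)\ge0$. The negative case is symmetric. Lemma 1 gives
$$\sum_o|\Delta U_o|=w\cdot\Delta U\le\sum_os_o\le C.$$
Therefore $\Delta R=\sum_o\Delta(p_oU_o)-C\le(\kappa-1)C=(2H-2)C$.

**Width three.** Use the ladder in reverse. Give it $r^2$ short terminals, and make its long terminal the source. Dividing the solution in (6) by $r$ gives $\sum_o\delta_o\ge r$ and $\sum_o\delta_o^2<4$. Price every object at the same $p\in\mathcal D$. Since $\sigma\ge1$, inequality (5) implies
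$$\theta r\le4(\alpha+\theta)\,p\,\sigma'(p).$$
This fails for large $r$. ∎

### 7.1 Numerical Parameterization

Let $\alpha=1$, which is the choice least favorable to attackers, and let prices span a factor $H=10^4$.

**Users.** At width two, the best curve deters users up to about $11.7\%$ of the target. At width three, the limit lies between $1.0\%$ and $1.7\%$.

**Schedulers.** At $\eta=1/8$, the next-block condition of [12] allows $\theta\le8$. In steady state, the limits are about $0.075$ at width one, about $5\cdot10^{-5}$ at width two, and $0$ at width three. The mean scenario in [12] has $\pi=5$ and $\gamma=1/2$, so $\theta=5$. Even at width one, this is safe only if $H\le2^{1/5}\approx1.15$.

## 8 Conclusion and Discussions

Posting prices in advance stops a shill from affecting its own block, but the shill can still reach other objects through later honest demand. Within our family of rules, three objects per transaction force two restrictions. All object fees must be burned, and only users of size $O(\alpha/(\sqrt H-1))$ can be deterred. With full burning, the curve of Theorem 2 achieves this order in steady state at every width.

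**On Time-Varying Shills.** Our positive results compare steady states under constant shills. They do not establish convergence, and they do not rule out gains from transients or bursts. The negative results need only constant shills.

**On Worst-Case Markets.** Levers consist of honest demand, and we do not claim that deployed chains contain long ones. The response of a particular smooth market can be computed from $M^{-1}$, as in Lemma 2.

**On Other Pricing Rules.** Our bounds assume additive fees, and one curve applied to each object's own usage. Whether rules that couple objects can do better while keeping congestion prices local remains open. So does the exact user constant at a fixed width $d\ge3$, which we place in $[1,5/3]$.
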